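# Minimax variance estimation in the errors-in-variables model

Claude

*Autonomous unpublished manuscript*

## Summary

Huber's minimax variance problem is solved for orthogonal regression. The central model is Gaussian, of any fixed dimension, with bounded but unknown parameters and signal-to-noise ratio at least $r^2$. A fraction $\varepsilon$ of the data comes from an arbitrary distribution symmetric about the true hyperplane. The criterion is the asymptotic variance of the fitted normal vector in its worst direction.

If $\varepsilon<1-\pi/\{4\arctan(1+r^2)^{1/2}\}$, the minimax variance is finite and does not depend on the dimension. It is given by an explicit least favourable density, and one sequence of estimates attains it for all such $\varepsilon$ and $r$. From this threshold on, the hyperplane is not identifiable. Under mild conditions on the loss and the scale, orthogonal regression M estimates are inconsistent at some distribution in the class. Even with contaminated normal errors, their worst-case error is at least of order $n^{-1/3}$.

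*Some key words*: Errors-in-variables; Least favourable distribution; M estimate; Minimax variance; Orthogonal regression.

## 1. Introduction

This paper concerns the precision with which a hyperplane can be estimated from contaminated data when every variable is measured with error. In the Gaussian errors-in-variables model the independent observations in $R^{p+1}$ are

$$x_i=X_i+U_i,\qquad a_0'X_i=b_0,\qquad \|a_0\|=1, \tag{1}$$

where $X_i\sim N(\mu,V)$ and $U_i\sim N(0,\sigma^2I)$ are independent. The signal-to-noise ratio is the smallest eigenvalue of $V/\sigma^2$ on the orthogonal complement of $a_0$. Write $F_0$ for the distribution of $x_i$.

Zamar (1989) introduced orthogonal regression M estimates, which solve

$$\min_{\|a\|=1,\,b}\sum\rho\{(a'x_i-b)/S_n\} \tag{2}$$

for a loss $\rho$ and a scale estimate $S_n$. He gave their maximum bias over the distributions

$$F=(1-\varepsilon)F_0+\varepsilon H. \tag{3}$$

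For location, however, M estimates arose as the answer to a question about variance: which estimate has the smallest maximum variance when $H$ is symmetric (Huber, 1964)? We ask this for the hyperplane, taking $H$ to be invariant under reflection in it. The class includes every spherical contamination of the errors, and it allows arbitrary leverage points. Is some estimate of the form (2) minimax and, if not, what replaces Huber's score?

Earlier optimality results for (1) address other criteria. Zamar (1992) finds the estimate of smallest maximum bias among orthogonal regression M estimates. Cheng & Van Ness (1992) solve Hampel's bounded influence problem for $p=1$. He & Liang (2000) and Hu & Cui (2009) prove asymptotic normality of estimates based on orthogonal residuals at a fixed spherical error distribution. The nearest minimax variance results known to us are those of Huber (1983) for ordinary regression and Shevlyakov & Vilchevski (2002) for a correlation coefficient.

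Three features separate the present problem from Huber's.

* The parameter acts by rotation, so that contamination cannot be passed along an orbit to infinity.
* The intercept is unknown, so that the hyperplane may turn about any axis it contains. We show, by stopping a Brownian motion, that an axis through the Gaussian centre is hardest.
* Enough contamination can create a second, equally plausible hyperplane of symmetry.

To state the problem, fix $p\geq1$, $0<\varepsilon<1$, $r>0$ and $K\geq1+r^2$. Let $\mathcal F=\mathcal F(\varepsilon,r,K)$ consist of the distributions (3), each taken with its hyperplane, for which:

(i) $F_0$ has signal-to-noise ratio at least $r^2$;

(ii) $\|\mu\|\leq K$, and the eigenvalues of $\sigma^2I+V$ lie in $[K^{-1},K]$;

(iii) $H$ is invariant under reflection in $\{x:a_0'x=b_0\}$.

The answer will not depend on $K$. The risk of a unit vector estimate $\hat a$ is

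$$\mathcal R_n(\hat a,\mathcal F,M)=\sup_{F\in\mathcal F}\ \sup_{\|u\|=1,\;u'a_0=0}E_F\min\{M,\,n(u'\hat a)^2\}, \tag{4}$$

where $n\to\infty$ and then $M\to\infty$. For $p=1$, $(u'\hat a)^2$ is the squared sine of the angle between the fitted and true lines. Notice that the supremum precedes the limit, so that the contamination may change with $n$.

Section 2 gives the least favourable density and the estimate. The minimax theorem and the results on M estimates are in § 3, and some remarks are in § 4. All proofs are in the Appendix.

## 2. The least favourable density and the estimate

### 2·1. *A line turning about the centre*

Consider the plane, with coordinate $e$ across the true line and $z$ along it. Put $e=R\cos\omega$, $z=R\sin\omega$, and

$$s=(1+r^2)^{1/2},\qquad \kappa=r^2/s^2,\qquad L=z\,\partial_e-e\,\partial_z=-\partial_\omega .$$

The centred Gaussian model with $\sigma=1$ and ratio $r^2$ has Lebesgue density

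$$f_0(R,\omega)=(2\pi s)^{-1}\exp\{-\tfrac12R^2(1-\kappa\sin^2\omega)\}.$$

For $k>0$ define

$$f_k(R,\omega)=\inf_{\alpha}\,\sup_{\beta}\ f_0(R,\beta)\,\frac{\cosh^2\{k(\omega-\alpha)/2\}}{\cosh^2\{k(\beta-\alpha)/2\}}, \tag{5}$$

where $\alpha$ and $\beta$ range over the real line. On each circle, $f_k^{1/2}$ is thus the lower envelope of the catenaries $A\cosh\{k(\omega-\alpha)/2\}$ lying above $f_0^{1/2}$. Choose $k$ so that $f^*=(1-\varepsilon)f_k$ integrates to one, and let

$$g=\partial_\omega\log f^*,\qquad J=J(\varepsilon,r)=\int g^2f^*. \tag{6}$$

Call a measurable score $\gamma$ regular if it is bounded, is Lipschitz on each circle about the origin, and has $|L\gamma|/(1+R^2)$ essentially bounded. The usual variance formula for an angle estimated with score $\gamma$ is

$$\operatorname{AV}(\gamma,F)=\int\gamma^2\,dF\Big/\Big(\int L\gamma\,dF\Big)^2 .$$

**Theorem 1.** *Suppose that $0<\varepsilon<1-1/s$.*

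(a) *The constant $k$ exists, $g$ is regular and odd in each coordinate, $|g|<k$ and $J>0$. The distribution $F^*$ with density $f^*$ has the form* (3) *with $H$ symmetric.*

(b) *Let $F_0$ have density $f_0$. For every $F$ in* (3) *with absolutely continuous $H$, and every regular $\gamma$ with $\int L\gamma\,dF^*\ne0$,*

$$\operatorname{AV}(g,F)\leq 1/J=\operatorname{AV}(g,F^*)\leq\operatorname{AV}(\gamma,F^*).$$

(c) *If $k^2\leq8$, then*

$$g(e,z)=\operatorname{sgn}(ez)\min\big[\kappa|ez|,\ k\tanh\{\tfrac12k\arctan|z/e|\}\big]. \tag{7}$$

By (b), $J$ is the same for every admissible choice of $k$, and is nonincreasing in $\varepsilon$.

The score of classical orthogonal regression is $\kappa ez$. In (7) it is clipped at a level which falls to zero as the observation approaches the normal to the line. The hyperbolic tangent comes from the same Riccati equation as in Collins (1976) and Hampel, Rousseeuw & Ronchetti (1981).

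### 2·2. *The estimate in the general case*

Write $x=(e,z)$ with $z\in R^p$. For $w=(v,c)\in R^p\times R$, let

$$L_w=(v'z+c)\,\partial_e-e\,v'\nabla_z ,$$

and let $O_w$ be the rigid motion obtained by following this vector field for unit time. The hyperplanes $O_w^{-1}\{e=0\}$ form a smooth local parameterization of those near $\{e=0\}$. Their normals are $a(w)=(\cos\|v\|,\ v\sin\|v\|/\|v\|)$.

A test score is a smooth, compactly supported function which is odd in $e$. For such a function put

$$\Lambda(\gamma,w,F_0)=(1-\varepsilon)E_{F_0}(2L_w\gamma-\gamma^2)+\varepsilon\inf_x(2L_w\gamma-\gamma^2).$$

Given $\mathcal F$ with $\varepsilon<1-1/s$, and $0<J_1<J$, the estimate is obtained in four steps.

*Step 1: Initial hyperplane.* Let $d(F,G)=\sum2^{-j}|\int\phi_j\,d(F-G)|$, where the $\phi_j$ are dense in the unit ball of the continuous functions vanishing at infinity. Choose a member of $\mathcal F$ which minimizes, to within $1/n$, the distance to the empirical distribution of the first $n_1=\lceil n^{1/2}\rceil$ observations. Change coordinates rigidly so that its hyperplane is $\{e=0\}$, with the new origin at the point nearest to the old one.

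*Step 2: Scores.* Choose test scores $\Gamma=(\gamma_1,\ldots,\gamma_m)'$ and $\eta>0$ such that

$$\max_j\Lambda(\gamma_j,w,F_0)\geq J_1\|v\|^2+2\eta \tag{8}$$

whenever $\|w\|=1$ and $F_0$ has hyperplane $\{e=0\}$ and satisfies (i) and (ii) with $3K$ in place of $K$. Lemma 2 shows that this is possible. It uses smoothed copies of $g$ about finitely many axes, together with scores for the intercept. This step does not involve the data.

*Step 3: Weights.* Taking averages over the first $n_1$ observations, define matrices by

$$\tilde Dw=\operatorname{ave}L_w\Gamma,\qquad \tilde C=\operatorname{ave}\Gamma\Gamma'+\eta I,\qquad \tilde A=(\tilde D'\tilde C^{-1}\tilde D)^{-1}\tilde D'\tilde C^{-1}.$$

*Step 4: Final estimate.* Let $\hat w$ be a root of smallest norm of

$$\tilde A\sum_{i>n_1}\Gamma(O_wx_i)=0,$$

and report the hyperplane $O_{\hat w}^{-1}\{e=0\}$. Take $\hat w=0$ if the inverse or the root does not exist.

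Combining odd moment conditions with estimated weights is a device from adaptive estimation; see Newey (1988). Condition (8) makes a finite combination work uniformly over $\mathcal F$.

## 3. Minimax results

### 3·1. *The minimax variance*

Let

$$\varepsilon^*(r)=1-\frac{\pi}{4\arctan(1+r^2)^{1/2}}. \tag{9}$$

Since $4\arctan s<\pi s$ for $s>1$, we have $\varepsilon^*(r)<1-1/s$.

**Theorem 2.** *Fix $p\geq1$, and let $\mathcal F=\mathcal F(\varepsilon,r,K)$ with $K\geq1+r^2$.*

(a) *If $0<\varepsilon<\varepsilon^*(r)$, every sequence of estimates satisfies*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_n(\hat a,\mathcal F,M)\geq1/J(\varepsilon,r).$$

(b) *In the same range, the estimate of § 2·2 has $\limsup_n\mathcal R_n\leq1/J_1$ for all $M$. Its error in $(a_0,b_0)$, up to sign, is $O_p(n^{-1/2})$ uniformly over $\mathcal F$.*

(c) *There is one sequence of estimates, depending only on $p$, such that*

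$$\limsup_{n\to\infty}\mathcal R_n(\hat a,\mathcal F,M)\leq1/J(\varepsilon,r)$$

*for all $r$, $K$, $M$ and $0<\varepsilon<\varepsilon^*(r)$.*

(d) *If $\varepsilon\geq\varepsilon^*(r)$, some distribution belongs to $\mathcal F$ with each of two perpendicular hyperplanes. Every sequence of estimates then has $\liminf_n\mathcal R_n\geq M/(2p)$.*

Below the threshold, therefore, the minimax variance is that of the planar problem in which only the angle is unknown. Ignorance of the intercept, the centre, $\sigma$, $V$ and $\varepsilon$ costs nothing, and neither do further variables.

### 3·2. *Orthogonal regression M estimates*

Suppose that $\rho$ is even, nonconstant and nondecreasing on $[0,\infty)$, and that $\rho(y)=\int_0^y\psi$ with $\psi$ of bounded variation. This covers the absolute value and the losses of Huber, Hampel and Tukey. Let $(\hat a,\hat b)$ solve (2), with $\hat a'a_0\geq0$.

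**Theorem 3.** *Let $0<\varepsilon<1$, let $F_0$ have $\mu=0$ and $\sigma=1$, and let $T$ be a compact interval in $(0,\infty)$.*

(a) *Suppose that $\operatorname{pr}(S_n\in T)\to1$ under each distribution* (3) *with symmetric $H$. Then $(\hat a,\hat b)$ is inconsistent under one of them.*

(b) *Let the errors in* (1) *have distribution $(1-\varepsilon)N(0,I)+\varepsilon N(0,n^{2/3}I)$. Suppose, for some constants $t_n\in T$, that either $S_n=t_n$, or $S_n=t_n+O_p(n^{-1/2})$ and $y\psi(y)$ has bounded variation. Then, for every $\delta_n=o(n^{-1/3})$,*

$$\operatorname{pr}(\|\hat a-a_0\|+|\hat b-b_0|\leq\delta_n)\to0 .$$

The errors in (b) are spherical and unimodal, the case in which Zamar (1989, Corollary 1) proves consistency. Even there, no loss of the stated kind gives the uniform rate of Theorem 2(b).

## 4. Concluding remarks

For $r^2=1,2,4,10$ the threshold (9) is 0·178, 0·250, 0·317, 0·385. It tends to $\tfrac12$ as $r\to\infty$. Since $J\{\varepsilon^*(r),r\}>0$, the minimax variance stays bounded as $\varepsilon$ increases to the threshold and then jumps to infinity. Fisher information gives no warning of the loss of identifiability.

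Zamar (1989, equation (15)) also suggested a bounded influence equation, whose score for $p=1$ is $\psi(ez)$. Here $L\psi(ez)=\psi'(ez)(z^2-e^2)$. If $\psi'(0)>0$, contamination at suitable points $(\pm e_0,0)$ cancels the positive Gaussian contribution to the denominator of $\operatorname{AV}$. Thus bounding the influence does not bound the variance. The hyperbolic tangent in (7) is the correction needed.

The estimates in Theorem 2 establish attainability, and we make no claim about their computing cost or small-sample behaviour. The dimension is fixed throughout. For $p>1$ we have not determined the minimax value of the sum of the variances over all directions.

## Appendix

### *Proof of Theorem 1*

Fix $R$, and let $u_0=f_0^{1/2}$ and $u=f_k^{1/2}$, viewed as functions on the real line. Both are even and have period $\pi$. We use a change of variable familiar in optimal stopping (Dayanik & Karatzas, 2003):

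$$\xi=\tanh(k\omega/2),\qquad u_0=\cosh(k\omega/2)\,W_0(\xi),\qquad u=\cosh(k\omega/2)\,W(\xi).$$

Catenaries become exactly the affine functions which are positive on $[-1,1]$. Every affine majorant of $W_0$ is of this kind, because $W_0\geq(\min u_0)(1-\xi^2)^{1/2}$. Hence $W$ is the least concave majorant of $W_0$.

It follows that $W$ is affine on each interval where $W>W_0$, and that $W'=W_0'$ at interior points of contact. Thus $W'$ is locally Lipschitz on $(-1,1)$. Direct differentiation gives, almost everywhere,

$$4u''-k^2u=k^2W''(\xi)/\cosh^3(k\omega/2).$$

Write $Q\gamma=2L\gamma-\gamma^2$. Since $g=2u'/u$, we obtain

$$Qg=-4u''/u\geq-k^2,\quad\text{with equality where } f_k>f_0. \tag{A1}$$

A catenary is tangent to $u$ at every point, so $|g|<k$. Also $|Lg|\leq\kappa R^2$ almost everywhere on the contact set, and $|Lg|\leq k^2/2$ off it. Thus $g$ is regular. It is odd in each coordinate because $f_k$ is even in each.

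We next find $k$. In (5), periodicity restricts $\beta$ to $|\beta-\alpha|\leq\pi/2$. Taking $\beta=\alpha$ shows that $\alpha$ may be restricted, locally in $(k,R,\omega)$, to a compact set. Therefore $f_k$ is jointly continuous. Put $\bar f(R)=\max_\beta f_0(R,\beta)$, which has integral $s$. Then

$$\bar f/\cosh^2(k\pi/4)\leq f_k\leq\bar f .$$

On a given circle, $f_k=f_0$ as soon as $k^2\geq\max4u_0''/u_0$. By dominated convergence, $\int f_k$ is continuous in $k$, with limits $s$ at zero and $1$ at infinity. So $k$ exists.

Since $f_k\geq f_0$, the distribution $F^*$ has the form (3). If $J=0$, then $f_k$ is constant on almost every circle and $1\geq(1-\varepsilon)s$, which is false. This proves (a).

For regular $\gamma$, integration by parts on circles gives

$$\int L\gamma\,f^*=\int\gamma gf^*,\qquad \int Q\gamma\,f^*=J-\int(\gamma-g)^2f^*. \tag{A2}$$

With the Cauchy–Schwarz inequality, this gives the equality and the second inequality in (b). By (A1) and (A2),

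$$J=\int Qg\,f^*=(1-\varepsilon)\int Qg\,f_0-\varepsilon k^2. \tag{A3}$$

Hence $\int Qg\,dF\geq J$ for each $F$ in (b). Therefore

$$2\int Lg\,dF\geq J+\int g^2dF\geq2\Big(J\int g^2dF\Big)^{1/2},$$

which is the first inequality.

For (c), put $q=\kappa R^2$ and consider $0\leq\omega\leq\pi/2$. We have

$$4u_0''/u_0=2q\cos2\omega+\tfrac14q^2\sin^22\omega .$$

If $q\leq4$, this is nonincreasing in $\omega$. If $q>4$, it is concave in $\cos2\omega$ and exceeds $8\geq k^2$ at $\omega=0$. In both cases $W_0$ is convex on an initial interval, possibly empty, and concave afterwards.

The derivative $W_0'$ has the sign of $q\sin\omega\cos\omega-k\tanh(k\omega/2)$, which is zero at $0$ and negative at $\pi/2$. Thus $W_0$ increases up to some angle $\omega_R\in[0,\pi/2)$, and is decreasing and concave from there to $\pi/2$.

Replace $W_0$ on $[0,\omega_R]$ by its value at $\omega_R$. The corresponding function $\tilde u$, extended evenly and periodically, is continuously differentiable and satisfies $4\tilde u''\leq k^2\tilde u$. It therefore gives a concave majorant of $W_0$. This is the least one, since it is affine between points of contact. Its score is (7). □

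### *Rotation about an arbitrary axis*

The first lemma uses a square root boundary of the kind studied by Shepp (1967).

**Lemma 1.** *Let $Y$ be normal, with any mean and with variance $r_1^2\geq r^2$. There is a random variable $\zeta$, independent of $Y$, such that $|\zeta|\leq1$ and $\zeta Y\sim N(0,r^2)$.*

*Proof.* Write $EY=\nu r_1$. If $\nu=0$, take $\zeta=r/r_1$. Otherwise, by a change of sign, assume that $\nu>0$.

Let $B$ be standard Brownian motion, and let $\tau$ be the first time at which $|B_t|=\nu(1-t)^{1/2}$. Since $B_1\neq0$, we have $\tau<1$ almost surely. Put $\zeta_0=B_\tau/\nu$, so that $\zeta_0^2=1-\tau$. By the strong Markov property, $Z=(B_1-B_\tau)/\zeta_0$ is standard normal and independent of $\zeta_0$. Moreover $\zeta_0(\nu+Z)=B_1$. Take $\zeta$ distributed as $r\zeta_0/r_1$. □

**Lemma 2.** *Let $0<\varepsilon<1-1/s$, and let $F_0$ have hyperplane $\{e=0\}$ and satisfy* (i). *For each $w=(v,c)\neq0$ and $J_1<J$, there is a test score with $\Lambda(\gamma,w,F_0)>J_1\|v\|^2$. Consequently* (8) *can be satisfied.*

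*Proof.* Suppose first that $v\neq0$, and put $y=\sigma^{-1}(e,(v'z+c)/\|v\|)$. On functions of $y$ we have $L_w=\|v\|L$. Under $F_0$, $y$ is the sum of $(0,Y)$ and an independent $N(0,I)$ vector, with $Y$ as in Lemma 1.

Let $N\sim N(0,I)$ and $\zeta$ be independent of each other and of $y$. Then $\zeta y+(1-\zeta^2)^{1/2}N$ has density $f_0$. For $h>0$ and fixed $y$, define

$$g_h(y)=E\,g\{\zeta y+(1-\zeta^2+h)^{1/2}N\}.$$

This function is smooth and bounded. The averaging commutes with reflections and rotations. Hence $g_h$ is odd in $e$ and, as $g$ is regular, $Lg_h$ is the same average of $Lg$. By Jensen's inequality and (A1),

$$Qg_h(y)\geq E\,(Qg)\{\zeta y+(1-\zeta^2+h)^{1/2}N\}\geq-k^2 .$$

Under $F_0$, the argument of $Qg$ has a normal density which tends to $f_0$ as $h\to0$. Fatou's lemma gives $\liminf_{h\to0}E_{F_0}Qg_h\geq\int Qg\,f_0$.

Let $0\leq\chi\leq1$ be a smooth, compactly supported function of the distance from $(0,-cv/\|v\|^2)$. That point is fixed by the flow and lies on the hyperplane, so $L_w\chi=0$ and $\chi$ is even in $e$. The test score $\gamma=\|v\|\chi g_h$ satisfies

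$$2L_w\gamma-\gamma^2\geq\|v\|^2\chi\,Qg_h\geq-\|v\|^2k^2 .$$

Take $h$ small and then let $\chi$ increase to one. By (A3), $\Lambda$ eventually exceeds $J_1\|v\|^2$.

If $v=0$, take $\gamma=tc\,\phi(e)\chi(z)$, where $0\leq\chi\leq1$ is a fixed smooth bump. Choose $\phi$ smooth, odd, compactly supported, nonnegative for $e>0$, equal to $e$ on $[-1,1]$, and with $\phi'\geq-\delta$. Then

$$E_{F_0}\phi'=\sigma^{-2}E_{F_0}(e\phi)\geq\sigma^{-2}E_{F_0}(e^2;|e|\leq1),$$

$$\Lambda\geq2tc^2\{(1-\varepsilon)E_{F_0}\phi'\,E_{F_0}\chi-\varepsilon\delta\}-O(t^2).$$

This is positive if first $\delta$ and then $t>0$ are small.

Finally, for a fixed test score, $\Lambda-J_1\|v\|^2$ is continuous in $(w,F_0)$. The pairs in Step 2 form a compact set, and a finite subcover gives (8). □

### *Proof of Theorem 2*

**Lemma 3.** *Let $G$ be a measure of mass at most one. For $j=1,2$, suppose that $G$ is symmetric about a hyperplane $\Pi_j$ and that $G\geq(1-\varepsilon_j)F_j$. Here $F_j$ is a Gaussian model with hyperplane $\Pi_j$ and ratio at least $r_j^2$, and $\varepsilon_j<\varepsilon^*(r_j)$. Then $\Pi_1=\Pi_2$.*

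*Proof.* If the hyperplanes are parallel and distinct, the finite nonzero measure $G$ is invariant under a translation, which is impossible.

If they are not parallel, project on the plane spanned by their normals. They become two lines meeting at an angle $\theta$. By repeated reflection, each line through the intersection at an angle $i\theta$, for integer $i$, carries a congruent copy of one of the two weighted Gaussian components. The projection of $G$ dominates every copy.

Take a line carrying component $j$, and the open double wedge of half-angle $\beta\leq\pi/4$ about it. Its Gaussian probability is $\operatorname{pr}(|e|<|z|\tan\beta)$. This is smallest when $z$ has mean zero and the least permitted variance. With $s_j=(1+r_j^2)^{1/2}$, the wedge therefore has $G$-mass at least

$$(1-\varepsilon_j)\frac2\pi\arctan(s_j\tan\beta)\ \geq\ \frac{2\beta}{\pi}\,\frac{1-\varepsilon_j}{1-\varepsilon^*(r_j)}.$$

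Here we used the concavity of $\arctan(s_j\tan\beta)$ in $\beta$. The last ratio exceeds one.

If $\theta/\pi$ is rational, there are $m\geq2$ equally spaced lines. Their wedges with $\beta=\pi/(2m)$ are disjoint and have total mass above one. If $\theta/\pi$ is irrational, two nearly perpendicular lines and $\beta$ near $\pi/4$ give the same contradiction. □

*Proof of* (a). Let $(e,z_1)$ have density $f^*$, and let the other coordinates be independent $N(0,s^2)$. Rotating through $\theta$ in the first plane gives a family in $\mathcal F$. The function $(f^*)^{1/2}$ is absolutely continuous on circles, with square integrable derivative $\tfrac12g(f^*)^{1/2}$. Hence the family is differentiable in quadratic mean, with information $J$.

Let $\hat\theta\in(-\pi/2,\pi/2]$ be the angle of the projection of $\pm\hat a$ on that plane. By Markov's inequality for the other coordinates, the squared length of the projection is at least $1-pM/n$, except with probability at most $p\mathcal R_n/M$. For $M_0\leq M$, choosing $u$ in the first plane in (4) gives

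$$E_\theta\min\{M_0,(n-pM)\sin^2(\hat\theta-\theta)\}\leq(1+pM_0/M)\mathcal R_n .$$

The local asymptotic minimax theorem (van der Vaart, 1998, Th. 8.11) bounds the local maximum risk in such a family, for a bowl-shaped loss, from below by the risk of $N(0,1/J)$. Thus, with $Z$ standard normal,

$$(1+pM_0/M)\liminf_n\mathcal R_n\geq E\min(M_0,Z^2/J).$$

Let $M\to\infty$ and then $M_0\to\infty$. □

*Proof of* (b). We argue along an arbitrary sequence of members of $\mathcal F$ and of vectors $u$.

The distance $d$ between the empirical and true distributions tends to zero in probability. So does that between the fitted and true distributions in Step 1. Now take two sequences in $\mathcal F$ whose distance tends to zero. By (ii), along a subsequence their Gaussian components and hyperplanes converge, and the distributions have a common vague limit $G$. By Lemma 3 the limiting hyperplanes agree. Hence Step 1 is uniformly consistent.

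In the new coordinates the true hyperplane is therefore $O_{w_0}^{-1}\{e=0\}$ with $w_0=(v_0,c_0)=o_p(1)$. Condition on the first $n_1$ observations, and let $F^\circ$ be the distribution of $O_{w_0}x$ for a new observation. It is symmetric in $e$. With probability tending to one, its Gaussian component is among those in Step 2.

Define $D$, $C$ and $A$ as in Step 3, with expectations under $F^\circ$, and put $\Omega=D'C^{-1}D$. For $\|w\|=1$, (8) gives

$$w'\Omega w=\max_\alpha(2\alpha'Dw-\alpha'C\alpha)\geq\max_j\int(2L_w\gamma_j-\gamma_j^2)\,dF^\circ-\eta\geq J_1\|v\|^2+\eta. \tag{A4}$$

So $A$ is bounded, and the leading $p\times p$ block of $\Omega^{-1}$ is at most $J_1^{-1}I$.

The scores are smooth and compactly supported. Thus the law of large numbers holds for them and their derivatives uniformly over distributions and over bounded sets of rigid motions. Hence $\tilde A=A+o_p(1)$.

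Let $\bar\Gamma(w)$ be the average of $\Gamma(O_wx_i)$ over $i>n_1$. The Jacobian of $\tilde A\bar\Gamma(w)$ is $I+o_p(1)$ at zero. With probability tending to one, it has a bounded Lipschitz constant on $\|w\|\leq1$. By symmetry, $\bar\Gamma(w_0)$ has conditional mean zero, so it is $O_p(n^{-1/2})$. By the inverse function theorem, with probability tending to one there is exactly one root in a fixed small ball about zero, and

$$\hat w-w_0=-A\bar\Gamma(w_0)+o_p(n^{-1/2}).$$

This proves the rate. The leading term has conditional covariance at most

$$ACA'/(n-n_1)=\Omega^{-1}/(n-n_1).$$

Since $u'a(w_0)=0$, we have $u'\hat a=u_z'(\hat v-v_0)+o_p(n^{-1/2})$. Here $u_z$, the last $p$ coordinates of $u$, is conditionally fixed and has length at most one. The bound on the truncated risk follows from (A4). □

*Proof of* (c). The construction applies to any finite union of classes below the threshold. Use the union in Step 1, as Lemma 3 permits, pool the scores, and take the smallest $\eta$. Then (A4) holds in each class with its own $J_1$.

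Enumerate the classes with rational parameters below the threshold as $\mathcal F_1,\mathcal F_2,\ldots$, with informations $J_{(1)},J_{(2)},\ldots$. For each $j$ there are an estimate and an integer $N_j$, increasing with $j$, such that

$$\mathcal R_n(\hat a,\mathcal F_i,j)\leq1/J_{(i)}+1/j\qquad(i\leq j,\ n\geq N_j).$$

Use the $j$th estimate for $N_j\leq n<N_{j+1}$. This proves (c) for rational parameters.

Any other class below the threshold is contained in rational ones with arbitrarily close $\varepsilon$ and $r$. It remains to see that $J$ is lower semicontinuous. By Lemma 2 and (A2), $J$ is the supremum of $\Lambda$ over test scores when $p=1$, $w=(1,0)$ and $F_0$ has density $f_0$. Each such $\Lambda$ is continuous in $(\varepsilon,r)$. □

*Proof of* (d). Let $f$ be the density of $N\{0,\operatorname{diag}(1,s^2,\ldots,s^2)\}$, and obtain $\tilde f$ by exchanging the first two coordinates. Since $f>\tilde f$ exactly when $|e|<|z_1|$,

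$$\int\max(f,\tilde f)=(4/\pi)\arctan s=1/(1-\varepsilon^*).$$

The density $(1-\varepsilon^*)\max(f,\tilde f)$ is even in both coordinates and dominates $(1-\varepsilon)f$ and $(1-\varepsilon)\tilde f$. It therefore belongs to $\mathcal F$ with either hyperplane.

Orthonormal bases of the two hyperplanes supply $2p$ vectors $u$. At least one of them has $(u'\hat a)^2\geq1/(2p)$. For $n\geq2pM$, the $2p$ expected losses thus sum to at least $M$. □

### *Proof of Theorem 3*

The next lemma is an instance of the coupling method of Chatterjee (2019).

**Lemma 4.** *Let $\Phi$ be a function of independent fair signs. Suppose that changing the $i$th sign from $-1$ to $1$ always increases $\Phi$ by at least $d_i\in[0,1]$, and put $\Delta^2=\sum d_i^2>0$. If $x\geq0$ and $8x/\Delta<\lambda\leq1$, then*

$$\operatorname{pr}(|\Phi|\leq x)\leq\lambda+8/(\lambda\Delta).$$

*Proof.* Independently reset the $i$th sign to $1$ with probability $\lambda d_i/\Delta$, and call the new value $\Phi'$. The chi-squared divergence of the new signs from the old is at most $\exp(\lambda^2)-1$. Their total variation distance is therefore at most $\lambda$.

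The sum of the $d_i$ over the signs which change has mean $\lambda\Delta/2$, and variance no larger than its mean. By Chebyshev's inequality, $\operatorname{pr}(\Phi'-\Phi\leq2x)\leq8/(\lambda\Delta)$. Hence

$$\operatorname{pr}(\Phi\geq-x)\leq\operatorname{pr}(\Phi'>x)+8/(\lambda\Delta)\leq\operatorname{pr}(\Phi>x)+\lambda+8/(\lambda\Delta).\qquad\square$$

In what follows take $a_0=(1,0,\ldots,0)'$, and note that $b_0=0$.

*Proof of* (a). By the Lipschitz property of $\rho$ and the law of large numbers, it suffices to find a two-point $H$ and a hyperplane whose expected loss is below that of the true one, uniformly over scales in $T$. Let $\bar t=\max T$.

If $\rho$ is unbounded, put equal masses at $(\pm e_0,0,\ldots,0)$. The expected loss of $\{z_1=0\}$ does not depend on $e_0$, while that of the true hyperplane tends to infinity with $e_0$.

If $\rho$ is bounded, choose $e_0$ with $\rho(e_0/\bar t)>\tfrac12\rho(\infty)$, and put equal masses at $(\pm e_0,z_0,0,\ldots,0)$. Rotate the true hyperplane in the first plane until it contains one of these points. The contamination term decreases by at least $\varepsilon\{\rho(e_0/\bar t)-\tfrac12\rho(\infty)\}$. The change in the Gaussian term tends to zero as $z_0\to\infty$. □

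*Proof of* (b). We may assume that $\delta=\delta_n\geq n^{-1/2}$, and enlarge $T$ so that it contains $S_n$ with probability tending to one. Put $\Xi(a,t)=\sum\rho(a'U_i/t)$. We first show that, uniformly for $t\in T$ and $\|a-a_0\|+|b|=O(\delta)$,

$$\sum\rho\{(a'x_i-b)/t\}=\Xi(a,t)+O_p(n\delta^2). \tag{A5}$$

With $y_i=(a-a_0)'X_i-b$, the difference of the $i$th terms is

$$t^{-1}y_i\int_0^1\psi\{(a'U_i+\lambda y_i)/t\}\,d\lambda .$$

Its mean is $O(\delta^2)$, because $y\mapsto E\rho\{(a'U_i+y)/t\}$ is even and has a uniformly bounded second derivative.

Write $\psi$ as a difference of bounded monotone functions. Their compositions with affine functions form VC-subgraph classes, and so do the products of these with a fixed coordinate of $X_i$. For such a class, the expected supremum of the centred sum is at most a constant times $n^{1/2}$ times the $L_2$ norm of the envelope (van der Vaart & Wellner, 1996, § 2.6 and Th. 2.14.1). The centred sum is thus $O_p(n^{1/2}\delta)=O_p(n\delta^2)$, which proves (A5).

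If the scale is estimated, the same bound applied to $y\psi(y)$ shows that the derivative of $\Xi(a,t)-\Xi(a_0,t)$ in $t$ is uniformly $O_p(n^{1/2})$; its mean is zero by sphericity. Replacing $S_n$ by $t_n$ therefore changes these differences by $O_p(1)$.

Let $B_j$ be the set of unit vectors within distance $\delta$ of $a_j=(\cos5j\delta,\sin5j\delta,0,\ldots,0)'$. Put $m_j=\min_{B_j}\Xi(a,t_n)$. By sphericity, $(m_j)$ is a stationary sequence. On the event in (b), (A5) gives $m_0\leq m_j+O_p(n\delta^2)$ for each fixed $j$. We claim that

$$|m_0-m_j|/(n\delta^2)\to\infty\quad\text{in probability}\qquad(j\neq0). \tag{A6}$$

Given (A6), for any fixed $N$ the event in (b) implies that $m_0<m_j$ for all $0<|j|\leq N$, apart from probability $o(1)$. The translates of the latter event by $0,\ldots,N$ are disjoint and equally likely. Its probability is thus at most $1/(N+1)$, and (b) follows.

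To prove (A6), let $\ell$ and $\bar a$ be the unit vectors along $a_0-a_j$ and $a_0+a_j$. They are orthogonal. For large $n$, $a'\ell\geq\delta$ on $B_0$ and $a'\ell\leq-\delta$ on $B_j$.

The function $\psi$ is continuous and positive at some $y_0$. So there are constants $c_0,h>0$ such that $\rho(\cdot/t_n)$ has slope at least $c_0$ within $2h$ of $t_ny_0$. Call $i$ active if

$$\|U_i\|\leq n^{1/3},\qquad|\bar a'U_i-t_ny_0|\leq h .$$

Condition on everything except the signs of $\ell'U_i$ for active $i$. These signs are independent and fair.

For active $i$, either sign and $a\in B_0\cup B_j$, the projection $a'U_i$ is within $h+O(\delta n^{1/3})\leq2h$ of $t_ny_0$. Changing the sign from negative to positive therefore raises $\Xi$ by at least $2c_0\delta|\ell'U_i|$ throughout $B_0$. It lowers $\Xi$ by at least as much throughout $B_j$.

Lemma 4 thus applies to $m_0-m_j$, with $d_i=4c_0\delta|\ell'U_i|$ for active $i$ and $d_i=0$ otherwise. These numbers are at most one for large $n$. The wide normal component gives $Ed_i^2\geq c_1\delta^2n^{1/3}$ for some $c_1>0$. Since $\operatorname{var}(\Delta^2)\leq E\Delta^2\to\infty$, we have $\Delta^2\geq\tfrac12c_1n^{4/3}\delta^2$ with probability tending to one.

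As $\delta=o(n^{-1/3})$, it follows that $\Delta/(n\delta^2)\to\infty$ in probability. In Lemma 4 take $x$ to be any fixed multiple of $n\delta^2$, and let $n\to\infty$ and then $\lambda\to0$. This gives (A6). □
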